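\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Spec}{Spec}
\DeclareMathOperator{\rk}{rk}
\def\1{{\mathbf 1}}
\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\E{{\mathbb E}}
\def\X{{\mathbb X}}
\def\Y{{\mathbb Y}}
\def\Hb{{\mathbb H}}
\def\Sc{{\mathcal S}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{question}[thm]{Question}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{assumption}[thm]{Assumption}
\numberwithin{equation}{section}

\title[A Ritt-type theorem for free convolutions]
{A Ritt-type theorem for free convolutions of finitely supported laws: algebraic and statistical aspects}
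\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study blind free deconvolution, additive or multiplicative, with any number $k$ of unknown finitely supported factors. The factorization need not be unique, and we prove a structure theorem for all failures of uniqueness. For each $k$ they are generated, after a natural lifting operation, by one infinite series coming from elliptic functions and by finitely many sporadic families. For $k=3$ only the elliptic series occurs. For $k\geq4$ we bound the sporadic families without listing them. The number of factorizations is bounded in terms of $k$ alone.

We then consider one product of Gaussian matrices interlaced with unknown covariance matrices. These have proportional, asymptotically distinct dimensions and a fixed number of distinct eigenvalues, with positions and weights in a known range. All their spectra can be estimated from the singular values, up to order and scale, and generically at the optimal rate $1/n$.
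\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
\hrule
\tableofcontents
\hrule

\section{Introduction}

{\bf Spectra seen through an unknown noise: } Take $n$ independent observations in dimension $p\approx cn$, whose covariance has spectral law $\nu$. The spectral law of the sample covariance is close to $\nu\boxtimes MP_c$, where $MP_c$ is the Marchenko--Pastur law. Chhaibi, Gamboa, Kammoun and Velasco \cite{CGKV} propose to recover $\nu$ by dividing $S$-transforms, which they continue along the Riemann surface of a finitely supported measure. Their target is the accuracy $1/n$.

The division is possible because the noise $MP_c$ is known, and this rests on the independence of the observations. With correlated observations, a second unknown spectrum enters the convolution. Its effect is hard to tell from that of the first \cite{Efr}. A signal that crosses several correlated channels picks up an unknown spectrum at each stage. One is thus led to factorize a free convolution in which nothing is known, not even the number of factors.

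\bigskip

{\bf The assumptions: } We keep the finitely supported spectra of \cite[\S 2.1]{CGKV}, with no bound on the number of atoms.

\begin{assumption}
A \emph{factor} is a finitely supported probability measure with at least two atoms. For $\boxtimes$, it lives on $(0,\infty)$, and all laws are considered up to dilation. For $\boxplus$, it lives on $\R$, and all laws are considered up to translation. A \emph{factorization} of a law is a finite unordered list of factors whose free convolution is that law.
\end{assumption}

Factors are freely indecomposable \cite{CG,BW}. The first half of our question therefore concerns unique factorization into irreducible elements.

\begin{question}
Which lists of factors have the same free convolution? When the list is determined, can one large random matrix reveal it to accuracy $1/n$?
\end{question}

\subsection{Reformulation through rational maps}
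Let $\Hb$ be the upper half-plane. A \emph{spectral map} of degree $d\geq1$ is a function
$$F(z)=\alpha z+\beta-\sum_{j=1}^{d-1}\frac{s_j}{z-b_j},$$
with $\alpha,s_j>0$, $\beta\in\R$ and distinct real $b_j$. These are exactly the proper holomorphic self-maps of $\Hb$ that fix $\infty$. Every point of $\R\cup\{\infty\}$ has $d$ distinct preimages, all in $\R\cup\{\infty\}$. The \emph{branch points} of $F$ are its critical values in $\Hb$. We write $K$ for the germ of $F^{-1}$ with $K(\infty)=\infty$, and $[F]$ for the class of $F$ under increasing affine changes of $z$.

A law $\mu$ on $\R$ with $d$ atoms has the spectral map $1/G_\mu$, where $G_\mu(z)=\int\frac{\mu(dx)}{z-x}$. The function $K(w)-w$ is additive under $\boxplus$ \cite{V86}. A positive measure $\rho$ on $(0,\infty)$ with $d$ atoms and mass $|\rho|$ has the spectral map
$$F=\frac1{M_\rho},\qquad M_\rho(z)=\int\frac{x\,\rho(dx)}{z-x}.$$
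If $|\rho|=1$, the $S$-transform is $S_\rho(1/w)=(1+w)/K(w)$, and it is multiplicative under $\boxtimes$ \cite{V87}.

Each class $[F]$ comes from exactly one law on $\R$ up to translation: normalize $\alpha=1$. For each $c>0$, it also comes from exactly one measure of mass $c$ on $(0,\infty)$ up to dilation: move the smallest solution of $F=-1/c$ to the origin. In both cases the measure is read from the partial fractions of $1/F$.

\begin{definition}
An \emph{identity of length $k$} is a formal sum
$$[F_1]+\dots+[F_k]-[F'_1]-\dots-[F'_k]$$
such that the corresponding laws on $\R$ satisfy $\mu_1\boxplus\dots\boxplus\mu_k=\mu_1'\boxplus\dots\boxplus\mu_k'$ up to translation. Maps of degree one, that is Dirac masses, are allowed.
\end{definition}

Proposition \ref{prop:criterion} shows that $\boxtimes$ gives exactly the same identities, so all our algebraic results hold for both convolutions. Identities form a subgroup of the free abelian group on the classes $[F]$. We look for its generators.

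\subsection{Literature review}
The arithmetic of free convolution is mostly known through negative results. Cram\'er's theorem fails \cite{BV}. Khintchine decompositions exist \cite{CG,Wil}, but Williams \cite{Wil} shows that a single law can have uncountably many. On the computational side, Ying gives numerical methods for an unknown noise level \cite{Y1} and for factors in one-parameter sparse families \cite{Y2}. These works do not classify the coincidences between convolutions of finitely supported laws.

The model for our main theorem is Ritt's description \cite{Ritt} of the different ways to write a polynomial as a composition. Ng and Wang \cite{NW} carried it over to finite Blaschke products, where elliptic functions replace Chebyshev polynomials. Our relations involve sums of inverse branches rather than compositions, and the closest technical precedent is the work of Pakovich and Muzychuk \cite{PM}. They describe the linear relations among the inverse branches of one polynomial by means of Schur rings. We borrow this use of Schur's method.

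We shall translate identities into linear relations between indicator functions of subgroups. Such relations are classical in the study of Jacobians \cite{KR}. The two finite groups in our sporadic examples are known from Davenport's problem on value sets of polynomials \cite{Fri,Mul}.

\subsection{Structure of the paper}
Section \ref{section:main} presents results of two kinds.
\begin{itemize}
\item Algebraic: the structure theorem for any number of factors, and the full classification for three.
\item Statistical: the estimation of all the layers of a Gaussian product.
\end{itemize}
Section \ref{section:surfaces} turns identities into statements about monodromy. Section \ref{section:structure} proves the structure theorem, Section \ref{section:three} treats three factors and the sporadic examples, and Section \ref{section:rate} proves the statistical theorem. The appendix states the two results from group theory that we quote.

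\section{Main results}
\label{section:main}

\subsection{Algebraic aspects}

\subsubsection{Two constructions}
Let $A$ be a spectral map. The \emph{lift} of $\sum e_i[F_i]$ by $A$ is $\sum e_i[A\circ F_i]$. In the additive picture, this is monotone convolution of all the factors with one common law. A lift of an identity is an identity, as one sees by substituting the inverse of $A$ for $w$.

For the second construction, fix a strip $\Sc=\{|\Im u|<h\}$ and a finite point $u_0$ on its boundary. For integers $\ell\geq1$ and $\theta$, let $\Delta_{\ell,\theta}$ be the infinite dihedral group generated by
$$u\mapsto u+\ell,\qquad u\mapsto\theta-u.$$
The function $\cos(\pi(2u-\theta)/\ell)$ identifies $\Sc/\Delta_{\ell,\theta}$ with the interior of an ellipse. Composing with a Riemann map gives a quotient map $x_{\ell,\theta}:\Sc\to\Hb$ with $x_{\ell,\theta}(u_0)=\infty$. By reflection, it is an elliptic function with periods $\ell$ and $4ih$. Since $\Delta_{\ell,\theta}$ has index $\ell$ in $\Delta_{1,0}$, we have
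$$x_{1,0}=Z_{\ell,\theta}\circ x_{\ell,\theta}$$
for a spectral map $Z_{\ell,\theta}$ of degree $\ell$. We call it a \emph{Zolotarev map}. For $a\geq1$, put
\begin{equation}
\label{eq:E}
E_{\ell,a}(\theta)=[Z_{\ell,\theta}]-\sum_{j=0}^{a-1}[Z_{a\ell,\theta+j\ell}].
\end{equation}

\begin{definition}
The \emph{elliptic identities} are the sums $E_{\ell,a}(\theta)-E_{\ell,a}(\theta')$, with $a\geq2$ and $\theta\not\equiv\theta'\pmod\ell$.
\end{definition}

We check in Section \ref{sub:elliptic} that they are identities. Their length is $a+1$.

\subsubsection{The statements}

\begin{thm}[Structure of identities]
\label{thm:structure}
For every $k$ there is a number $D(k)$ such that every identity of length $k$ is a sum of
\begin{itemize}
\item at most $k$ lifts of elliptic identities, and
\item at most $2k$ lifts of identities whose length and degrees are all at most $D(k)$.
\end{itemize}
The identities with length and degrees at most $D(k)$ form finitely many families, in each of which only the positions of the branch points vary.
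\end{thm}

In other words, after adjoining the same auxiliary factors to two factorizations, one passes from the first to the second by at most $3k$ of these moves. The point is that $D(k)$ does not depend on the numbers of atoms. For three factors the second type of move is not needed.

\begin{thm}[Three factors]
\label{thm:three}
Every nonzero identity of length at most three is a lift of an elliptic identity with $a=2$. A convolution of three factors has at most two factorizations. It has only one unless the numbers of atoms are of the form $(d,2d,2d)$.
\end{thm}

\begin{remark}[The smallest example]
For $p\in\Hb$, the map $f_p(z)=\frac{4z^2-|p|^2}{4z-2\Re p}$ belongs to a law with two atoms. Its inverse is $\frac12\big(w+\sqrt{(w-p)(w-\bar p)}\big)$. The two lists
$$\big(f_{6i},\ f_{10i}\circ f_{4+3i},\ f_{10i}\circ f_{-4+3i}\big),\qquad
\big(f_{10i},\ f_{6i}\circ f_{9i},\ f_{6i}\circ f_{i}\big)$$
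have the same free convolution. Indeed, with $r_s=\sqrt{w^2+s^2}$, the inverses in either list add up to
$$w+\tfrac12(r_6+r_{10})+\tfrac12\sqrt{(w+r_6)(w+r_{10})+100}.$$
\end{remark}

Theorem \ref{thm:three} does not extend to four factors, and the second type of move in Theorem \ref{thm:structure} cannot be omitted.

\begin{proposition}[Sporadic identities]
\label{prop:sporadic}
There is a nonzero identity of length four between laws with eight atoms each. It is not a lift of an elliptic identity. There is also an identity of length seven between laws with seven atoms each which is not a sum of lifts of elliptic identities.
\end{proposition}

For blind deconvolution, Theorem \ref{thm:structure} and the tools of its proof give the following.

\begin{corollary}
\label{cor:blind}
Let $\mu$ be a free convolution of $k$ factors, with spectral maps $F_1,\dots,F_k$.
\begin{enumerate}
\item All factorizations of $\mu$ have $k$ factors and the same list of numbers of atoms.
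\item The number of factorizations is bounded by a function of $k$.
\item The class $[F_i]$ occurs in every factorization, unless $F_i=A\circ P$ for spectral maps $A,P$ with $\deg P\geq2$, where $P$ is a Zolotarev map or $\deg P\leq D(k)$.
\item If no two of the $F_i$ share a branch point, the factorization is unique.
\end{enumerate}
\end{corollary}

\subsection{Statistical aspects}

\subsubsection{The model}
Fix $L\geq1$. We observe the singular values of a single matrix
$$\X=\Sigma_0^{1/2}\,\Y_1\,\Sigma_1^{1/2}\,\Y_2\cdots\Y_L\,\Sigma_L^{1/2}.$$
The $\Y_j$ are independent, of size $n_{j-1}\times n_j$, with independent $\mathcal N(0,1/n)$ entries, and $n$ is known. The $\Sigma_j$ are deterministic and positive definite, with arbitrary eigenvectors. Put
$$\rho_{j,n}=\frac1n\sum_{\lambda\in\Spec(\Sigma_j)}\delta_\lambda .$$

\begin{assumption}[For the statistical theorem only]
\label{ass:stat}
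Each $\rho_{j,n}$ has $d_j$ atoms. Their positions and weights lie in a known interval $[\kappa,1/\kappa]$ with $0<\kappa<1$, and converge to those of a measure $\rho_j$ with $d_j$ atoms. The masses $c_j=|\rho_j|=\lim n_j/n$ are pairwise distinct.
\end{assumption}

The depth $L$, the inner dimensions and the $d_j$ are unknown. A \emph{configuration} $\vartheta$ is a nonempty finite list of nonzero, finitely supported positive measures on $(0,\infty)$. Two configurations are \emph{equivalent} if they differ by a reordering and by dilations whose ratios multiply to one. If $K_j$ are the germs of these measures, set
\begin{equation}
\label{eq:product}
K_\vartheta(w)=w\prod_j\frac{K_j(w)}{w},
\end{equation}
and define numbers $m_t(\vartheta)$ by $\sum_{t\geq1}m_t(\vartheta)K_\vartheta(w)^{-t}=1/w$.

Let $\Theta_q$ be the compact set of configurations described by at most $q$ pairs (position, weight) in $[\kappa,1/\kappa]^2$ in total. Put
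$$\widehat m_t=\frac1n\Tr(\X\X^*)^t,\qquad \|m\|=\sum_{t\geq1}e^{-t^2}|m_t|.$$
Let $\widehat q$ be the smallest $q\leq n$ with $\min_{\Theta_q}\|m(\vartheta)-\widehat m\|\leq n^{-1/2}$, or $\widehat q=1$ if there is none. The estimator $\widehat\vartheta_n$ is a measurable minimizer over $\Theta_{\widehat q}$.

\subsubsection{The statement}

\begin{thm}
\label{thm:rate}
Under Assumption \ref{ass:stat}, with probability tending to one, $\widehat\vartheta_n$ is equivalent to a configuration $(\widehat\rho_0,\dots,\widehat\rho_L)$ in which $\widehat\rho_j$ has $d_j$ atoms, with positions and weights within $o_P(1)$ of those of $\rho_{j,n}$.

Suppose also that no two of the maps $1/M_{\rho_j}$ share a branch point, which is an open and dense condition. Then these errors are $O_P(1/n)$. In particular, for every Lipschitz function $f$ and every $j$,
$$\int f\,d\widehat\rho_j=\frac1n\Tr f(\Sigma_j)+O_P(1/n).$$
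No estimator has errors $o_P(1/n)$, up to equivalence, for all sequences that satisfy these hypotheses.
\end{thm}

\subsection{Further comments}

\

\medskip

{\bf Dependent observations: } For $L=1$, the matrix $\Sigma_0$ is the population covariance and $\Sigma_1$ describes the dependence between observations. Under the hypotheses of Theorem \ref{thm:rate}, the accuracy sought in \cite{CGKV} survives when $\Sigma_1$ is unknown. If $\Sigma_1$ is scalar, the condition on branch points holds automatically. We make no claim about the cost of computing the estimator.

\medskip

{\bf What is not settled: } We do not list the sporadic families for $k\geq4$, and we do not know whether $D(k)$ can be taken independent of $k$. By the argument for Proposition \ref{prop:sporadic}, any two maps whose monodromy actions have the same permutation character give an identity. Classifying such pairs is the geometric form of Davenport's problem \cite{Fri,Mul}.

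\section{Riemann surfaces and a monodromy criterion}
\label{section:surfaces}

\subsection{Disc groups}
Let $C\subset\Hb$ be a finite set containing the branch points of all the maps under discussion. Put $\overline\Hb=\Hb\cup\R\cup\{\infty\}$ and
$$\Gamma=\pi_1(\overline\Hb\setminus C,\infty).$$
This group is free on \emph{standard loops} $g_j$, one around each point of $C$. Let $\sigma\in\Gamma$ be the boundary circle.

A subgroup $H$ of index $d$ defines a branched cover $X_H\to\overline\Hb$ of degree $d$, with a marked boundary point over $\infty$. We call $H$ a \emph{disc group} if $X_H$ is a disc. For a spectral map $F$, let $H(F)$ be the group of loops whose lift from $\infty$ is closed. By covering theory and the Riemann mapping theorem, $[F]\mapsto H(F)$ is a bijection from classes with branch points in $C$ to disc groups.

For a finite-dimensional complex representation $W$ of $\Gamma$ with finite image, define the \emph{defect}
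$$\delta(W)=\sum_j\rk_W(1-g_j)-\dim W+\dim W^\Gamma.$$
It is additive on direct sums. It is nonnegative because $W^\Gamma=\bigcap_j\ker(1-g_j)$. The Riemann--Hurwitz formula reads $\delta(\C[\Gamma/H])=1-\chi(X_H)$. We record three facts.

\begin{itemize}
\item[(D1)] If $H$ is a disc group of index $d$, then $\sigma$ acts on $\Gamma/H$ as a $d$-cycle, since a disc has one boundary circle.
\item[(D2)] $H$ is a disc group if and only if every irreducible constituent of $\C[\Gamma/H]$ has defect zero. Hence any subgroup containing a disc group is a disc group.
\item[(D3)] A disc group $H(A)$ is the fundamental group of $\overline\Hb\setminus A^{-1}(C)$, so it can itself play the role of $\Gamma$. The disc groups inside it are the groups $H(A\circ P)$. In this new role they correspond to the maps $P$.
\end{itemize}

\subsection{The criterion}

\begin{proposition}
\label{prop:criterion}
Let $F_i$ be finitely many spectral maps, with germs $K_i$ and groups $H_i$, and let $e_i\in\Z$.
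\begin{enumerate}
\item If $F_i=1/G_{\mu_i}$, then $\sum e_iK_i$ is constant if and only if $\sum e_i\1_{H_i}=0$ on $\Gamma$.
\item If $F_i=1/M_{\rho_i}$, then $\prod K_i^{e_i}$ is constant if and only if $\sum_{i:|\rho_i|=c}e_i\1_{H_i}=0$ on $\Gamma$ for every $c>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Continue the germs $K_i$ simultaneously. This gives a compact connected Riemann surface $V$ over the $w$-sphere, with meromorphic functions $z_i$ such that $F_i(z_i)=w$. It is unramified over $\R\cup\{\infty\}$.

The $F_i$ are real and have real fibres over $\infty$. So a loop in the closed lower half-plane permutes these fibres in the same way as its mirror image. Loops in the two closed half-planes generate the fundamental group of the punctured sphere. Hence every point of $V$ over $\infty$ is reached from the initial germ along some $\gamma\in\Gamma$. At that point, $z_i$ coincides with the germ $K_i$ if $\gamma\in H_i$, and is finite otherwise. The $z_i$ have no poles over finite $w$.

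In case (1), $K_i(w)=w+O(1)$. Thus $\sum e_iz_i=w\sum e_i\1_{H_i}(\gamma)+O(1)$ at this point. A meromorphic function on $V$ is constant exactly when it has no pole, which proves (1).

In case (2), all zeros of $z_i$ lie over $F_i(0)=-1/|\rho_i|$. Every point over $-1/c$ is reached along some $\gamma\in\Gamma$ followed by the half-line from $-\infty$ to $-1/c$. If $|\rho_i|=c$, the lift of this half-line by $F_i$ from $\infty$ ends at $0$, and its other lifts end elsewhere. The order of $\prod z_i^{e_i}$ at this point is therefore $\sum_{|\rho_i|=c}e_i\1_{H_i}(\gamma)$. Its orders over $\infty$ are $-\sum_i e_i\1_{H_i}(\gamma)$, and it has no other zeros or poles. This proves (2).
\end{proof}

For both convolutions, then, the identities are exactly the relations
\begin{equation}
\label{eq:criterion}
\1_{H_1}+\dots+\1_{H_k}=\1_{H'_1}+\dots+\1_{H'_k}
\end{equation}
between disc groups. We call $\sum e_i\1_{H(F_i)}$ the \emph{indicator} of the formal sum $\sum e_i[F_i]$.

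\subsection{The elliptic identities}
\label{sub:elliptic}
The map $x_{1,0}:\Sc\to\Hb$ is a Galois cover with two branch points, both of order two. Together with $u_0$, it defines a surjection $\phi:\Gamma\to\Delta_{1,0}$ such that $H(Z_{\ell,\theta})=\phi^{-1}(\Delta_{\ell,\theta})$. Write $\ell\Z$ for the group of translations by multiples of $\ell$, and call the maps $u\mapsto\theta-u$ \emph{flips}. Each flip in $\Delta_{\ell,\theta}$ lies in exactly one of the groups $\Delta_{a\ell,\theta+j\ell}$ with $0\leq j<a$. So the indicator of $E_{\ell,a}(\theta)$ is
\begin{equation}
\label{eq:indicatorE}
(\1_{\ell\Z}-a\,\1_{a\ell\Z})\circ\phi.
\end{equation}
It does not depend on $\theta$, which proves the elliptic identities.

Any two points of $C$ are the branch points of some $x_{1,0}$. Indeed, the double cover branched at these points is an annulus $\Sc/\Z$, and its involution is $u\mapsto-u$ after a translation of $u$. Call the two corresponding standard loops $g_1,g_2$. As $\Sc$ is simply connected, $\ker\phi$ is generated by the conjugates of $g_1^2$, $g_2^2$ and the other standard loops.

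\section{Proof of the structure theorem}
\label{section:structure}

\subsection{Proof of Theorem \ref{thm:structure}}
In this section, \emph{bounded} means bounded by a function of $k$. Write the identity as
$$\sum_{i\in I}e_i\1_{H_i}=0,\qquad e_i=\pm1,\quad |I|=2k.$$
Evaluating at the neutral element shows that any vanishing subsum has equally many signs of each kind, so it is an identity. By splitting the sum, we may assume that it is \emph{minimal}: no nonempty proper subsum vanishes. By (D2) and (D3), undoing a lift allows us to assume also that the $H_i$ generate $\Gamma$.

Steps 1 to 3 show that the monodromy is cyclic or dihedral, up to covers of bounded degree. Steps 4 to 6 extract the elliptic identities.

\medskip

{\bf Step 1: The subgroups have a large intersection.} Let $N=\bigcap_iH_i$. We claim that
\begin{equation}
\label{eq:index}
[H_i:N]\leq B:=k^{2k}\qquad(i\in I).
\end{equation}
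The argument is in the spirit of Neumann \cite{Neu}. Number the groups so that $[H_1:N]$ is largest. Let $J$ be a proper subset of $I$ containing $1$, and put $H_J=\bigcap_{j\in J}H_j$. By minimality, $\sum_Je_j\1_{H_j}$ is a nonzero constant on some coset $gH_J$. This coset is covered by the groups $H_i$, $i\notin J$, whose sign is opposite to that constant, and there are at most $k$ of them. One of them contains at least a fraction $1/k$ of the $N$-cosets in $gH_J$. Its intersection with $gH_J$ is a coset of $H_J\cap H_i$, so $[H_J:H_J\cap H_i]\leq k$.

Start from $J=\{1\}$ and add such an index $i$ repeatedly. This gives \eqref{eq:index}.

\medskip

{\bf Step 2: All orbits of $H=H_1$ on $\Gamma/H$ are bounded.} By (D1), we identify $\Gamma/H$ with $\Z/d\Z$ through $t\mapsto\sigma^tH$. A function $\varphi$ on $\Z/d\Z$ is $H$-invariant exactly when the matrix $\varphi(y-x)$ is $\Gamma$-invariant. Multiplying such matrices shows that $H$-invariant functions are closed under convolution. In particular, sums of invariant sets are invariant.

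If $T$ is an invariant set and $p$ is a prime not dividing $d$, then $\1_T^{*p}\equiv\1_{pT}\pmod p$, so $pT$ is invariant. Hence $vT$ is invariant for every unit $v$ modulo $d$. This is Schur's multiplier argument \cite[Chapter IV]{Wie}.

Now let $T$ be the union of the $H$-orbits of the points $gH$ with $g\in\bigcup_iH_i$. There are at most $2kB$ such points. For $g\in H_i$, the stabilizer of $gH$ in $H$ contains $N\cap gNg^{-1}$, whose index in $N$ is at most $[H_i:gNg^{-1}]\leq B$. Thus $|T|\leq2kB^3$.

The subgroup generated by $T$ is an invariant set, so $\Gamma$ permutes its cosets. Each $H_i$ preserves the coset of $0$, and the $H_i$ generate $\Gamma$. By transitivity, $T$ generates $\Z/d\Z$.

Every residue modulo $d$ is a sum of at most three units. Indeed, by the Chinese remainder theorem two suffice unless $d$ is even and the residue is odd, and then we first subtract $1$. So every point $\sum_{t\in T}b_t\,t$ of $\Z/d\Z$ lies in a sum of at most $3|T|$ sets $vT$. This sum is invariant and has at most $|T|^{3|T|}$ elements, which proves the claim.

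\medskip

{\bf Step 3: Cyclic or dihedral monodromy.} By Step 2 and Theorem \ref{thm:BL}, there is a normal subgroup $U$ of $\Gamma$ with $[HU:H]$ and $[HU:U]$ bounded. Put $\widehat H=HU$, and let $Q$ be the permutation group that $\Gamma$ induces on $\Gamma/\widehat H$. Its point stabilizer $Q_0$ has bounded order $b$.

Suppose that some $g\neq1$ in $Q$ fixes at least a tenth of the points. The fraction of points fixed by $g$ equals the fraction of its conjugates that lie in $Q_0$. So $g$ has at most $10b$ conjugates, and its order $o$ is at most $b$.

These conjugates generate a normal subgroup $Q_1$ of bounded order, by Dietzmann's argument. Namely, if a letter occurs $o$ times in a word, we can move these occurrences to the front, conjugating the other letters, and cancel them. A shortest word therefore has length at most $10b^2$.

Replace $\widehat H$ by the preimage of $Q_0Q_1$. This multiplies $[\widehat H:H]$ by a bounded number. The new point stabilizer is a quotient of $Q_0/(Q_0\cap Q_1)$, so it is strictly smaller. After at most $b$ repetitions, $[\widehat H:H]$ is still bounded, and every nontrivial element of $Q$ fixes less than a tenth of the $\widehat d=[\Gamma:\widehat H]$ points.

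Let $o_j$ be the order of $g_j$ in $Q$. The number of cycles of $g_j$ is the average number of fixed points of its powers. Hence, on $\C[\Gamma/\widehat H]$,
$$\rk(1-g_j)\geq\frac9{10}\Big(1-\frac1{o_j}\Big)\widehat d.$$
By (D2), these ranks add up to $\widehat d-1$. Therefore
$$\sum_j\Big(1-\frac1{o_j}\Big)<\frac{10}9<\frac12+\frac23.$$
Either at most one standard loop acts nontrivially, or exactly two do and both act as involutions.

In the first case $Q$ is cyclic, and $\widehat H$ is the kernel of the action. The images of the $H_i$ generate $Q$ and have order at most $B$, so $|Q|\leq B!$. All the indices $[\Gamma:H_i]$ are then bounded, and the identity is of the second type in the theorem.

From now on we consider the second case. Section \ref{sub:elliptic} gives a surjection $\phi:\Gamma\to\Delta_{1,0}$ with $\ker\phi\subset\widehat H$. In particular, $[\ker\phi:N\cap\ker\phi]$ is bounded.

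\medskip

{\bf Step 4: Sorting the terms by their flips.} Let $m_i\Z$ and $m_0\Z$ be the translation subgroups of $\phi(H_i)$ and $\phi(N)$, and put $m=\gcd_{i\in I}m_i$. Each $m_0/m_i$ is an integer at most $B$, so $m_0/m\leq B!$. Set
$$R=\phi^{-1}(m\Z),\qquad\Gamma_\theta=\phi^{-1}(\Delta_{m,\theta})\quad(0\leq\theta<m).$$
Each $\Gamma_\theta$ is a disc group, whereas $X_R$ is an annulus. By (D2), no $H_i$ is contained in $R$, so each $\phi(H_i)$ contains a flip. Thus $H_i\subset\Gamma_{\theta_i}$ for a unique $\theta_i$. The index is bounded, because
$$[\Gamma_{\theta_i}:N]\leq 2\,\frac{m_0}{m}\,[\ker\phi:N\cap\ker\phi].$$

Put $f_\theta=\sum_{i:\theta_i=\theta}e_i\1_{H_i}$. These functions add up to zero, $f_\theta$ is supported in $\Gamma_\theta$, and the sets $\Gamma_\theta\setminus R$ are disjoint. Hence each $f_\theta$ is supported in $R$.

\medskip

{\bf Step 5: Each $f_\theta$ factors through $\phi$ and has mean zero.} We use $\Gamma_\theta$ as the ambient group, as (D3) allows. Let $\eta$ be its sign character with kernel $R$. The annulus $X_R$ is a double cover of the disc $X_{\Gamma_\theta}$ with two branch points. So $\eta=-1$ on exactly two standard loops of $\Gamma_\theta$, say $\gamma_1$ and $\gamma_2$, and $\delta(\eta)=1$. Call the other standard loops $\gamma_j$, $j\geq3$.

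Let $W$ be the span of the left translates of $f_\theta$ under $\Gamma_\theta$. Its constituents occur in the representations $\C[\Gamma_\theta/H_i]$, so $\delta(W)=0$. Since $\eta f_\theta=f_\theta$, multiplication by $\eta$ gives an isomorphism $W\cong W\otimes\eta$. Now $W$ does not contain $\eta$, whose defect is positive. So it does not contain the trivial representation either, and $f_\theta$ has mean zero.

Adding the equations $\delta(W)=0$ and $\delta(W\otimes\eta)=0$, we get
$$2\dim W=\sum_{j=1}^2\big(\rk(1-\gamma_j)+\rk(1+\gamma_j)\big)+2\sum_{j\geq3}\rk(1-\gamma_j).$$
For any operator $\gamma$ on $W$, we have $\rk(1-\gamma)+\rk(1+\gamma)\geq\dim W$, with equality only if $\gamma^2=1$. Hence $\gamma_1^2$, $\gamma_2^2$ and all the $\gamma_j$ with $j\geq3$ act trivially on $W$.

The generators of $\ker\phi$ given in Section \ref{sub:elliptic} are loops around punctures, and they lie in $R$. Each is therefore conjugate in $\Gamma_\theta$ to a power of some $\gamma_j$, and the power is even if $j\leq2$. So $\ker\phi$ fixes $f_\theta$, as claimed.

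\medskip

{\bf Step 6: Extracting the elliptic identities.} Choose $\tau\in\Gamma$ such that $\phi(\tau)$ is translation by $1$. Let $\ell_i$ be the least positive integer with $\tau^{\ell_i}\in H_i$. It is a multiple of $m$, and $\ell_i/m\leq[\Gamma_{\theta_i}:H_i]$. Let $\ell_*$ be the least common multiple of the $\ell_i$, and put $a_i=\ell_*/\ell_i$. The numbers $\ell_*/m$ and $a_i$ are bounded.

By Steps 4 and 5, $f_\theta$ is determined by its values on the powers of $\tau$, and these have mean zero. That is,
$$f_\theta=\sum_{i:\theta_i=\theta}e_i\,\1_{\ell_i\Z}\circ\phi,\qquad\sum_{i:\theta_i=\theta}e_ia_i=0.$$
Comparing with \eqref{eq:indicatorE}, we see that the formal sum
$$\mathcal I_\theta=\sum_{i:\theta_i=\theta}e_i\big([F_i]-E_{\ell_i,a_i}(\theta)\big)$$
has indicator zero. It has boundedly many terms, and all their groups have bounded index in $\Gamma_\theta$. By (D3), it is a lift of an identity of bounded length and degrees. At most $2k$ values of $\theta$ occur, and
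$$\sum_ie_i[F_i]=\sum_\theta\mathcal I_\theta+\sum_ie_iE_{\ell_i,a_i}(\theta_i).$$

Finally, the original identity, evaluated on the powers of $\tau$, reads $\sum_ie_i\1_{\ell_i\Z}=0$. The functions $\1_{\ell\Z}$ are linearly independent. So the indices split into $k$ pairs, each with opposite signs and the same $\ell_i$. Each pair contributes zero or an elliptic identity to the last sum. This is the required decomposition.

For the last assertion of the theorem, note that bounded length and degrees allow only boundedly many branch points. A free group of finite rank has finitely many subgroups of a given index. Whether these are disc groups, and whether they satisfy \eqref{eq:criterion}, does not depend on the positions of the branch points. \qed

\subsection{Proof of Corollary \ref{cor:blind}}
(1) Pad the shorter of two factorizations with Dirac masses, and evaluate \eqref{eq:criterion} on the powers of $\sigma$. By (D1), this gives $\sum\1_{d_i\Z}=\sum\1_{d_i'\Z}$, where $d_i,d_i'$ are the degrees. So the two lists of degrees agree, and no padding was needed.

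(2) Any factor $H'_j$ of a second factorization belongs to a minimal subidentity. Let $H_i$, $i\in J$, be the terms on its other side. Then $N=\bigcap_JH_i$ is contained in all the terms of this subidentity, and $H_j'\subset\bigcup_JH_i$. By \eqref{eq:index}, this union consists of at most $kB$ cosets of $N$. There are thus at most $2^{k+kB}$ possibilities for each $H_j'$.

(3) Every class with nonzero coefficient in one of the moves of Theorem \ref{thm:structure} has the stated form. Indeed, before lifting, the class of degree one has coefficient zero by the argument for (1).

(4) Each $H'_j$ contains $\bigcap_iH_i$, so we may take $C$ to be the set of branch points of the $F_i$. Let $U_i$ be the normal subgroup generated by the loops around the branch points of $F_i$. Then $\Gamma=U_1\cdots U_k$, and $U_i\subset H_{i'}$ if and only if $i'\neq i$. On $U_i$, relation \eqref{eq:criterion} becomes
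$$\1_{U_i\setminus H_i}=\sum_j\1_{U_i\setminus H_j'}.$$
A group is never the union of two proper subgroups, so exactly one term on the right is nonzero. Call its index $j(i)$. Since no $H'_j$ equals $\Gamma$, the map $i\mapsto j(i)$ is onto, hence bijective. Both $H_i$ and $H'_{j(i)}$ therefore contain every $U_{i'}$ with $i'\neq i$, and they have the same intersection with $U_i$. So they are equal. \qed

\section{Three factors and sporadic identities}
\label{section:three}

\subsection{Proof of Theorem \ref{thm:three}}
Cancel the common terms in \eqref{eq:criterion}. A remaining group that is maximal for inclusion, say $H_1$, is the union of its proper subgroups $H_1\cap H_j'$. Two proper subgroups cannot cover a group. So the length is three and nothing was cancelled.

\medskip

{\bf Step 1: A graph of involutions.} Put $N=\bigcap H_i=\bigcap H_j'$. By Theorem \ref{thm:scorza}, $N$ is normal in $H_1$, the quotient is a Klein four-group, and each element of $H_1\setminus N$ lies in exactly one $H_j'$. By \eqref{eq:criterion}, such an element lies in neither $H_2$ nor $H_3$. The same holds for every maximal group on either side. All six groups therefore normalize $N$. After undoing a lift, we may assume that they generate $\Gamma$, so that $N$ is normal.

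Each nontrivial element of one of the six quotients by $N$ is an involution, and lies in exactly one quotient on each side. View it as an edge between these two groups. Two groups joined by two edges would be equal. So we obtain a simple bipartite graph on $3+3$ vertices, with degrees in $\{0,1,3\}$. The vertex $H_1$ is joined to every $H_j'$. Hence each $H_j'$ is joined to both or neither of $H_2,H_3$, and these two vertices have the same degree $x\in\{0,1,3\}$.

\medskip

{\bf Step 2: Excluding $x=0$ and $x=3$.} Finite groups of conformal automorphisms of a disc are cyclic. So a disc group cannot be normal in a larger subgroup with a Klein four-group as quotient. This excludes $x=0$, since then $H_2=N$.

If $x=3$, let $s_{ij}$ be the edge from $H_i$ to $H_j'$. Computing along columns and along rows gives
$$s_{33}=(s_{11}s_{12})(s_{21}s_{22})=(s_{11}s_{21})(s_{12}s_{22}).$$
So $s_{12}$ and $s_{21}$ commute, and by symmetry all nine involutions commute. Then $H_2$ is normal in $H_1H_2$ with quotient $H_1/N$, which is again impossible.

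\medskip

{\bf Step 3: The case $x=1$.} After renumbering,
$$H_1/N=\{1,t,s,st\},\qquad H_1'/N=\{1,t,s',s't\}.$$
The quotients of $H_2',H_3',H_2,H_3$ are generated by $s,st,s',s't$ respectively.

The discs $X_{H_2'}$ and $X_{H_3'}$ are double covers of the disc $X_{H_1}$. Each has one branch point, and these points differ because the covers do. Their fibre product $X_N$ thus has Euler characteristic $4-2-2=0$, so it is an annulus. Its automorphisms are rotations and flips. Since $s,st,s',s't$ have discs as quotients, they are flips, and $t$ is the half-turn.

The finite group $\Gamma/N$ is therefore dihedral, with an even number $2\ell$ of rotations. We may identify the annulus with $\Sc/2\ell\Z$ and the group with $\Delta_{1,0}/2\ell\Z$, and take for $u_0$ a lift of the marked point. Write $s(u)=\theta-u$ and $s'(u)=\theta'-u$. The identity is then $E_{\ell,2}(\theta)-E_{\ell,2}(\theta')$.

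Its lifts have degrees $(d,2d,2d)$ on each side. Moreover, one side determines the other. Indeed, $H_1$ is the term of smallest index, $H_1'$ is generated by $H_2$ and $H_3$, and $H_2',H_3'$ are the groups strictly between $N$ and $H_1$ other than $H_1\cap H_1'$. With Corollary \ref{cor:blind}(1), this completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:sporadic}}
Consider the following two surjections from $\Gamma$.
\begin{itemize}
\item For $|C|=2$, send the standard loops to $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ in $GL_2(\mathbb F_3)$. In the permutation representation on the eight nonzero vectors, the ranks of $1-g_j$ are $3$ and $4$.
\item For $|C|=3$, send them to the elementary transvections in positions $(1,2)$, $(2,3)$ and $(3,1)$ in $GL_3(\mathbb F_2)$. On the seven nonzero vectors, the ranks are $2,2,2$.
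\end{itemize}
The ranks are the same for the action on nonzero linear forms. In each case they add up to the degree minus one, so all the stabilizers are disc groups.

A matrix fixes as many vectors as linear forms. Therefore
$$\sum_{v\neq0}\1_{\operatorname{Stab}(v)}=\sum_{\xi\neq0}\1_{\operatorname{Stab}(\xi)},$$
where $v$ runs over vectors and $\xi$ over forms. The stabilizer of a nonzero vector fixes no nonzero form, so nothing cancels.

In the first case, $v$ and $-v$ have the same stabilizer, and dividing by two gives an identity of length four. All its degrees equal eight, so it is not a lift of an elliptic identity. In the second case, all the maps have prime degree seven and monodromy group $GL_3(\mathbb F_2)$. A map of degree seven in a lift of an elliptic identity has dihedral monodromy. So none of our fourteen maps occurs in any such lift. \qed

\section{Estimation at rate $1/n$}
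\label{section:rate}

We prove Theorem \ref{thm:rate}. Write $\vartheta_n=(\rho_{j,n})_j$ and $\vartheta_\infty=(\rho_j)_j$.

\medskip

{\bf Step 1: Sample moments.} We use the standard genus expansion for real Gaussian matrices \cite{MS,Red}. It writes the mean and the variance of $\widehat m_t$ as sums over at most $((4t)!)^L$ Wick pairings. Each term is a product of normalized traces $\frac1n\Tr\Sigma_j^s$, times a nonnegative power of $1/n$. For the variance this power is at least two.

The terms of order zero in the mean add up to $m_t(\vartheta_n)$. To see this, let $\Y$ have $cn$ rows and let $\Sigma$ be positive semidefinite, with germ $K$. The limiting free cumulants of $\Y\Sigma\Y^*$ are $c^{s-1}\frac1n\Tr\Sigma^s$, so its $S$-transform at $1/(cw)$ is $w/K(w)$. Multiplying $S$-transforms one layer at a time gives \eqref{eq:product}. For some constant $C_1$, we therefore have
$$\E|\widehat m_t-m_t(\vartheta_n)|^2\leq C_1^t((4t)!)^L\,n^{-2}.$$
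Summing square roots against $e^{-t^2}$ gives
\begin{equation}
\label{eq:moments}
\E\|\widehat m-m(\vartheta_n)\|=O(1/n).
\end{equation}
On each $\Theta_q$, Cauchy's estimates bound $m_t$ uniformly by an exponential in $t$. So $\vartheta\mapsto m(\vartheta)$ is continuous for our norm.

\medskip

{\bf Step 2: Consistency.} Suppose that $m(\vartheta)=m(\vartheta_\infty)$, so that $K_\vartheta=K_{\vartheta_\infty}$. Continue both sides along the negative axis to $w=0$. Each $K_j$ tends to the smallest atom of its measure, which is positive. Comparing the orders at $0$ in \eqref{eq:product} shows that $\vartheta$ consists of $L+1$ measures.

Now apply Proposition \ref{prop:criterion}(2). As the $c_j$ are distinct, $\vartheta$ has exactly one measure of each mass $c_j$, and its disc group is that of $\rho_j$. So it is a dilate of $\rho_j$. Comparing first moments, $\vartheta$ is equivalent to $\vartheta_\infty$.

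Let $q_0=\sum d_j$. By compactness, $m(\Theta_q)$ is at positive distance from $m(\vartheta_\infty)$ when $q<q_0$. Since $\vartheta_n\in\Theta_{q_0}$, it follows from \eqref{eq:moments} that $\widehat q=q_0$ with probability tending to one. On this event,
\begin{equation}
\label{eq:fit}
\|m(\widehat\vartheta_n)-m(\vartheta_n)\|\leq2\|\widehat m-m(\vartheta_n)\|=O_P(1/n).
\end{equation}
Compactness of $\Theta_{q_0}$ now gives the first assertion of the theorem.

\medskip

{\bf Step 3: The differential is injective.} Assume that no branch point is shared. We parametrize the equivalence classes near $\vartheta_\infty$ by $\lambda=\prod_j\int x\,\rho_j(dx)$ and by the measures dilated to have first moment one. Write $M_j$ for their transforms, and denote first variations by a dot. If all the moments are stationary in some direction, then \eqref{eq:product} gives
\begin{equation}
\label{eq:tangent}
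\frac{\dot\lambda}{\lambda}+\sum_j\psi_j(K_j(w))=0,\qquad\psi_j(z)=-\frac{\dot M_j(z)}{zM_j'(z)}.
\end{equation}
The real rational function $\psi_j$ vanishes at infinity, because $\dot M_j=O(z^{-2})$. It is regular at the atoms, where $M_j'$ has double poles. Its only possible poles are a simple one at $0$ and the critical points of $M_j$, which are not real.

Suppose that $\psi_j$ has a pole at $z_*\in\Hb$. Continue \eqref{eq:tangent} along a path on which $K_j(w)\to z_*$. Then $w$ tends to a branch point of $1/M_j$. The other $K_i(w)$ tend to noncritical points of $\Hb$, so only one term of \eqref{eq:tangent} is unbounded. This is impossible, and hence $\psi_j(z)=b_j/z$ for a constant $b_j$.

Along the negative axis, $K_j$ vanishes at $-1/c_j$ and the other $K_i$ do not. So every $b_j$ is zero. Thus $\dot\lambda=0$ and $\dot M_j=0$, which means that the direction is zero.

Finitely many moments therefore define an immersion, which is bi-Lipschitz near $\vartheta_\infty$. With \eqref{eq:fit}, this gives the rate $O_P(1/n)$.

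The condition on branch points is open by continuity. To see that it is dense, replace each spectral map $F_j$ by $F_j+t_j$ with $t_j$ small and real, and take a nearby measure of mass $c_j$ in the new class. This moves the branch points of $F_j$ by $t_j$.

\medskip

{\bf Step 4: Optimality.} Multiply one eigenvalue of $\Sigma_0$, on its whole eigenspace, by $1\pm1/n$, with the sign chosen to stay in $[\kappa,1/\kappa]$. The hypotheses still hold, and the invariant $\lambda$ changes by an amount of exact order $1/n$. In an eigenbasis, this changes the variances of $O(n^2)$ independent Gaussian entries of $\Sigma_0^{1/2}\Y_1$ by the factor $1\pm1/n$.

The Kullback--Leibler divergence between the two laws of this matrix is therefore bounded, and so is the divergence between the two laws of $\X$. No test separates them with both errors tending to zero. An estimator with errors $o_P(1/n)$ under both sequences would provide such a test. \qed

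\appendix

\section{Generalities on subgroups}

\begin{thm}[Bergman--Lenstra \cite{BL}]
\label{thm:BL}
Let $H$ be a subgroup of a group $\Gamma$ such that $[H:H\cap gHg^{-1}]\leq b$ for all $g\in\Gamma$. Then there is a normal subgroup $U$ of $\Gamma$ such that $[H:H\cap U]$ and $[U:H\cap U]$ are bounded in terms of $b$ only.
\end{thm}

The existence of a commensurable normal subgroup goes back to Schlichting \cite{Sch}.

\begin{thm}[Scorza \cite{Sco}]
\label{thm:scorza}
If a group is the union of three proper subgroups, then each has index two and their pairwise intersections coincide. The quotient by this intersection is a Klein four-group.
\end{thm}

\end{document}
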